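# Skip Connections Worsen the Conditioning of Convolutional Kernels on Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernels of wide convolutional residual networks are more locally biased than those of plain convolutional networks, and they are believed to be better conditioned. We ask whether the second property survives as the training set grows. For $n$ uniformly distributed inputs with $d\gg\log^4 n$ pixels, we determine the condition numbers of the Gaussian process and neural tangent kernel matrices up to a factor $1+o(1)$. The formula shows that (1) with a linear head, the known double-constant estimate is asymptotically exact if and only if $n=o(d)$, and skip connections then help the Gaussian process kernel; (2) when $n\gg d$, or with global average pooling, the smallest eigenvalue is proportional to a power of the geometric mean of the effective receptive field, which skip connections decrease. In the second regime the standard residual Gaussian process kernel is worse conditioned than the plain one at every depth $L\ge2$. For both kernels, the limiting ratio of condition numbers grows exponentially with $L$.

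## 1 Introduction

A wide network trains like a kernel machine, and the worst-case number of gradient steps it needs is proportional to the condition number of its kernel matrix. Condition numbers are therefore a natural way to explain why one architecture trains faster than another.

Barzilai et al. (2023) applied this idea to convolutional ResNets. They derived the Gaussian process and neural tangent kernels of these networks (ResCGPK and ResCNTK) and compared them with the kernels obtained by removing the skip connections (CGPK and CNTK). They found that the residual kernels put more weight on nearby pixels. They also argued that ResCGPK is better conditioned, by replacing each kernel matrix with the *double-constant* matrix obtained by averaging its off-diagonal entries.

That replacement is designed for a fixed training set and increasing depth. We fix the network and enlarge the training set. Do skip connections still help? The two findings turn out to be in conflict, because on large samples it is the locality bias that controls the smallest eigenvalue. We make the following contributions.

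1. An asymptotically exact formula for the condition number of ResCGPK, ResCNTK, CGPK and CNTK matrices, with a linear or a pooling head, for every ratio of samples to pixels.
2. A closed form for large samples, in which the receptive field enters through its geometric mean.
3. A reversal. Skip connections improve the conditioning of the Gaussian process kernel on small samples. On large samples they worsen that of both kernels, by a factor exponential in depth.
4. A bound of $\exp(O(\sqrt L\log^{3/2}L))$ samples per pixel on the onset of the reversal.

All proofs are in the Appendix.

## 2 Related Work

The closest work is Barzilai et al. (2023), whose bound shows that the condition number grows at least linearly in $n$. Their comparison theorem concerns the double-constant matrices, and we do not contradict it. We determine when those matrices represent the true ones, and what happens when they do not. Xiao et al. (2020) related conditioning to trainability, also for fixed data and large depth.

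For fully connected networks, the smallest eigenvalue of the tangent kernel matrix was bounded by Nguyen et al. (2021) in high dimension and by Karhadkar et al. (2024) in any dimension. Barzilai & Shamir (2024) and Cheng et al. (2024) bound the eigenvalues of general kernel matrices in terms of the Mercer spectrum. These bounds lose at least constant factors, so they cannot rank two kernels with the same decay rate. Precise results are available when the input or patch dimension diverges (Xiao et al., 2022; Kogan et al., 2024), and Lyu et al. (2026) compare gated and ungated layers in such a regime. Our patches have fixed dimension and overlap, and infinitely many frequencies matter. We know of no earlier exact asymptotics for the condition number in this setting.

Geifman et al. (2022) introduced the multi-sphere decomposition of convolutional kernels and the relation between their three heads. Decay exponents were found by Bietti & Bach (2021) for fully connected kernels and by Cagnetta et al. (2023) for non-overlapping patches. Reading the leading constant of the spectrum from a diagonal singularity is classical (Birman & Solomyak, 1970), and Velikanov & Yarotsky (2021) did so for fully connected kernels. We need this constant for residual convolutional kernels and derive it directly. The view of the receptive field as a random walk is due to Luo et al. (2016).

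Our formula for the smallest eigenvalue is the lower edge of a generalized Marchenko–Pastur law (Marchenko & Pastur, 1967; Silverstein & Choi, 1995). To establish it we use the universality theorem of Brailovskaya & van Handel (2024), Gordon's (1988) inequality, and a leave-one-out argument as in Bai & Zhou (2008).

## 3 Preliminaries

An input $\mathbf x=(\mathbf x_1,\dots,\mathbf x_d)$ is a circularly padded 1-D signal whose pixels lie on the sphere $\mathbb S^{s}$, where $s=C_0-1\ge1$ and $C_0$ is the number of channels. Inputs are independent and uniform on $(\mathbb S^s)^d$. For two inputs we set $t_i=\langle\mathbf x_i,\mathbf z_i\rangle$. The condition number is $\rho=\lambda_{\max}/\lambda_{\min}$. For random quantities, $\sim$ means that the ratio tends to $1$ in probability.

### 3.1 Convolutional ResNet Kernels

We use the network of Barzilai et al. (2023). It has $L\ge2$ blocks of the form $f\mapsto f+\alpha V*\mathrm{ReLU}(W*f)$ with odd filter size $q\ge3$, except that the first block reads the input through filters of size one. Put
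$$p=\frac{\alpha^2}{1+\alpha^2}.$$
The standard ResNet has $p=1/2$. The network without skip connections corresponds to $p=1$.

Let $A$ be the operator that averages over $q$ adjacent pixels. Set $A_1=I$ and $A_l=A$ for $l\ge2$. The functions
$$\kappa_0(x)=1-\frac{\arccos x}{\pi},\qquad \kappa_1(x)=x\kappa_0(x)+\frac{\sqrt{1-x^2}}\pi$$
act entrywise. Starting from $u^0=\tau^0=\mathbf t$, define
$$
\begin{aligned}
v^l&=A_lu^{l-1},\qquad u^l=(1-p)u^{l-1}+pA\kappa_1(v^l),\\
\tau^l&=(1-p)\tau^{l-1}+pA\big(2\kappa_1(v^l)+\kappa_0(v^l)\odot A_l\tau^{l-1}\big).
\end{aligned}\tag{1}
$$
Up to a constant factor, the equivariant ResCGPK is $u^L_1$ and the equivariant ResCNTK is $\tau^L_1$. This restates Theorems A.1 and 4.2 of Barzilai et al. (2023), the latter as a forward recursion. (Their Theorem 4.1 prints the inner average outside $\kappa_1$. We follow Theorem A.1.)

Write $F$ for either equivariant kernel, and $\mathbf s_j$ for the shift by $j$ pixels. The linear (trace) head and the global average pooling (GAP) head give
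$$K_{\rm Tr}(\mathbf x,\mathbf z)=\frac1d\sum_jF(\mathbf s_j\mathbf x,\mathbf s_j\mathbf z),\qquad K_{\rm GAP}(\mathbf x,\mathbf z)=\frac1{d^2}\sum_{j,j'}F(\mathbf s_j\mathbf x,\mathbf s_{j'}\mathbf z).$$

### 3.2 The Patch Spectrum

Like $\kappa_0$ and $\kappa_1$, the function $F(\mathbf t)$ has non-negative, summable Taylor coefficients. Its eigenfunctions are products of spherical harmonics. The frequency $\mathbf k$ has eigenvalue $\lambda_{\mathbf k}\ge0$ and multiplicity $N_{\mathbf k}=\prod_iN_{k_i}$, where $N_k\sim2k^{s-1}/(s-1)!$ counts the harmonics of degree $k$.

By (1), $F$ is a sum of terms that each involve at most
$$r=2(L-1)(q-1)+1$$
consecutive pixels. We take $d$ larger than twice the receptive field of $F$. Every non-zero frequency occurring in $F$ is then a shift of a unique $\mathbf k\in\mathbb N^r$ with $k_1\ge1$.

**Definition 3.1.** For such $\mathbf k$ let $\nu_{\mathbf k}=\sum_j\lambda_{\mathbf s_j\mathbf k}$. The *patch spectrum* $\nu_1\ge\nu_2\ge\cdots$ lists the positive $\nu_{\mathbf k}$, each $N_{\mathbf k}$ times. We also set $b=\lambda_{\mathbf 0}=\mathbb EF$ and $S=\sum_i\nu_i=F(\mathbf 1)-b$.

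None of these quantities depends on $d$.

### 3.3 The Effective Receptive Field

Let $v(t_1,\dots,t_r)$ be the entry of $v^L$ centered on the pixels $1,\dots,r$. The effective receptive field of the last ReLU layer is $\mu=\nabla v(\mathbf 1)$. Since $\kappa_1'(1)=1$, it is the probability vector formed by the non-zero entries in a row of
$$A\,(1-p+pA^2)^{L-2}(1-p+pA).\tag{2}$$
We denote its geometric mean by $g=(\mu_1\cdots\mu_r)^{1/r}$. Skip connections preserve the support of $\mu$ and move its mass toward the center.

## 4 Spectral Asymptotics

The two kernels enter our results through an exponent $\beta$ and a weight $w$:
$$(\beta,w)=(3,\ p)\ \text{ for ResCGPK},\qquad(\beta,w)=\big(1,\ p(1+2p(L-1))\big)\ \text{ for ResCNTK}.$$
Let $m=rs$ be the dimension of a patch, $a=1+\beta/m$, and $\omega$ the area of $\mathbb S^s$.

**Theorem 4.1.** For $0<p\le1$, as $i\to\infty$,
$$\nu_i\sim c_*\,w\,g^{\beta/2}\,i^{-a},\qquad c_*=\frac{\omega^{\beta/s}\,\Gamma(\frac{m+\beta}2)}{\pi(2\pi)^{(1+\beta)/2}\,\Gamma(\frac m2+1)^{a}}.$$

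Neither $a$ nor $c_*$ depends on $p$. The factor $g$ has a geometric meaning. The last ReLU layer measures small distances by $\sum_i\mu_i\|\mathbf x_i-\mathbf z_i\|^2$, and in this metric the space of patches has volume $\omega^rg^{m/2}$. A more local network therefore packs its training patches into a smaller volume.

## 5 The Condition Number of the Kernel Matrices

Our main theorem passes from the patch spectrum to the kernel matrix. For $y>0$ define
$$\Lambda(y)=\max_{\theta>0}\ \theta\Big(\sum_i\frac{\nu_i}{\nu_i+\theta}-y\Big).$$
This function is decreasing, with $\Lambda(y)<S$ and $\Lambda(0+)=S$.

**Theorem 5.1.** Fix $L,q,C_0$ and $0<p\le1$. Let $n\to\infty$ with $d/\log^4n\to\infty$. For both ResCGPK and ResCNTK, the $n\times n$ kernel matrices of the two heads have $\lambda_{\max}\sim nb$ and
$$\lambda_{\min}(K_{\rm Tr})\sim\Lambda(n/d),\qquad\lambda_{\min}(K_{\rm GAP})\sim\frac{\Lambda(n)}d.$$
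Moreover, as $y\to\infty$,
$$\Lambda(y)\sim C_*\,w\,g^{\beta/2}\,y^{-\beta/m},\qquad C_*=\frac{c_*}{a-1}\Big(\frac{(a-1)\pi}{a^2\sin(\pi/a)}\Big)^{a}.\tag{3}$$

The double-constant matrix associated with $K_{\rm Tr}$ has condition number $\sim nb/S$. It is thus asymptotically exact if and only if $n/d\to0$. When $n/d\to\infty$, it misses a power of $n/d$:
$$\rho(K_{\rm Tr})\sim\frac{b}{C_*\,w\,g^{\beta/2}}\ n\,(n/d)^{\beta/m}.$$
The proof also shows that in this regime a positive fraction of all eigenvalues lie within a factor $1+\epsilon$ of the smallest one. The slow directions of gradient descent are therefore numerous.

The absence of smaller outlying eigenvalues depends on averaging over many patches. For a fully connected two-layer tangent kernel on $\mathbb S^m$, the analogous formula would give order $n^{-1/m}$. There, however, the closest pair of inputs forces $\lambda_{\min}=O(n^{-2/m})$ (Karhadkar et al., 2024).

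## 6 Skip Connections at Large Sample Sizes

### 6.1 Reversal of the Advantage

Fix $0<p<1$. The subscripts $p$ and $1$ refer to the residual and the plain network of the same depth. For $0\le x\le1$ let
$$I_p(x)=\sup_{\lambda>0}\Big\{(q-1)\lambda x-\log\Big(1-p+p\,\frac{\sinh^2(q\lambda/2)}{q^2\sinh^2(\lambda/2)}\Big)\Big\},\qquad\gamma=\int_0^1(I_p-I_1)\,dx.$$

**Theorem 6.1.** Under the assumptions of Theorem 5.1, let $\mathcal R=\rho(K_p)/\rho(K_1)$.

1. For the Gaussian process kernel with the trace head, if $n/d\to0$ then, in probability,
$$\mathcal R\to\frac{b_p(1-b_1)}{b_1(1-b_p)}<1.$$
2. For either kernel, with the GAP head, or with the trace head and $n/d\to\infty$, in probability,
$$\mathcal R\to\mathcal R_\infty=\frac{b_p\,w_1}{b_1\,w_p}\Big(\frac{g_1}{g_p}\Big)^{\beta/2}.$$
3. For the Gaussian process kernel with $0<\alpha\le1$, we have $\mathcal R_\infty\ge(g_1/g_p)^{3/2}>1$ at every depth $L\ge2$.
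4. For either kernel and every fixed $\alpha>0$, we have $\gamma>0$ and $\mathcal R_\infty=\exp\big(\tfrac\beta2\gamma L+o(L)\big)$ as $L\to\infty$.

For example, take $q=3$ and $\alpha=1$. With two blocks the receptive fields are $(1,5,6,5,1)/18$ and $(1,2,3,2,1)/9$, so $\mathcal R_\infty>1.32$ for ResCGPK. Numerical integration gives $\gamma\approx0.31$. Hence $\mathcal R_\infty$ grows roughly as $1.6^L$ for ResCGPK and as $1.17^L$ for ResCNTK.

### 6.2 Onset of the Reversal

For the trace head with $n/d\to y$, Theorem 5.1 shows that $\mathcal R$ tends to
$$\mathcal R_L(y)=\frac{b_p\,\Lambda_1(y)}{b_1\,\Lambda_p(y)}.$$
The constant in (3) involves the outermost pixels, whose weights are exponentially small. One might suspect that the reversal needs enough data to resolve these pixels. In fact, sub-exponentially many samples per pixel suffice.

**Theorem 6.2.** For the Gaussian process kernel with $0<\alpha\le1$, there is a constant $B=B(\alpha,q,C_0)$ such that
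$$\mathcal R_L\big(\exp(B\sqrt L\log^{3/2}L)\big)\longrightarrow\infty\qquad(L\to\infty).$$

## 7 Conclusion

We determined the condition numbers of convolutional kernel matrices on uniform data. Skip connections lower the largest eigenvalue of the Gaussian process kernel, which explains their advantage on small samples. They also shrink the volume of the space of patches, and on large samples this effect dominates.

The exponential factor is a limit in which $n$ grows before $L$, and the sample size in Theorem 6.2 is still very large for deep networks. We have not located the crossing point exactly. Nor have we treated a bounded number of pixels, where atypically close inputs can matter.

# Appendix

## A The Patch Spectrum

No samples appear in this section, and $n$ denotes a degree. Write $F=\sum c_{\mathbf n}\mathbf t^{\mathbf n}$ and
$$V=\omega^rg^{m/2},\qquad|\boldsymbol\xi|_\mu^2=\sum_i\frac{\xi_i^2}{\mu_i},\qquad c_0=\frac{(2\pi)^{m/2}\,2^{(m+\beta)/2}\,\Gamma(\frac{m+\beta}2)}{\pi\sqrt{2\pi}}.$$
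The function $h(x)=\kappa_1(x)-x$ is convex, with $h(1)=0$ and $h'(x)=-\arccos(x)/\pi$. Since $\arccos x\le\frac\pi2\sqrt{1-x}$ on $[0,1]$,
$$0\le h(x)\le\tfrac13(1-x)^{3/2}\qquad(0\le x\le1).\tag{4}$$

### A.1 Proof of Theorem 4.1

We count the $\nu_i$ that exceed $M^{-m-\beta}$, using the lemmas below. By Lemma A.2, frequencies with $\max_ik_i\ge M/\epsilon$ have total mass $O(\epsilon^\beta M^{-\beta})$. They therefore contribute $O(\epsilon^\beta M^m)$ to the count.

For the other frequencies, write $\mathbf k=\lfloor M\boldsymbol\xi\rfloor$ and apply Lemma A.4 and dominated convergence. Letting $M\to\infty$ and then $\epsilon\to0$ gives
$$\frac{\#\{i:\nu_i>M^{-m-\beta}\}}{M^m}\to\int_{\boldsymbol\xi>0,\ |\boldsymbol\xi|_\mu^{m+\beta}<c_0w/V}\ \prod_i\frac{2\xi_i^{s-1}}{(s-1)!}\,d\boldsymbol\xi=\frac{V\,(c_0w/V)^{1/a}}{2^m\pi^{m/2}\Gamma(\frac m2+1)}.$$
For the last equality, note that $2/(s-1)!=\omega|\mathbb S^{s-1}|/(2\pi)^s$. The integral is thus $\omega^r(2\pi)^{-m}$ times the volume of an ellipsoid in $\mathbb R^m$. Inverting the counting function proves the theorem. ∎

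### A.2 Auxiliary Lemmas

By the Funk–Hecke and Rodrigues formulas, the kernel $t^n$ on $\mathbb S^s$ has eigenvalues
$$\ell(n,k)=\frac{\Gamma(\frac{s+1}2)\,n!}{2^n\,(\frac{n-k}2)!\ \Gamma(\frac{n+k+s+1}2)}$$
when $n-k$ is even and non-negative, and $0$ otherwise.

**Lemma A.1.** The numbers $N_k\ell(n,k)$ form a probability distribution in $k$ with fourth moment at most $Cn^2$. For $k\ge1$,
$$\ell(n,k)\le Ck^{-s}\min(1,n^2/k^4).$$
If $n\to\infty$ with $k=O(\sqrt n)$ and $n-k$ even, then $\ell(n,k)\sim\frac2\omega(2\pi/n)^{s/2}e^{-k^2/2n}$.

*Proof.* We have $t^n=\sum_kN_k\ell(n,k)P_k(t)$, where the Gegenbauer polynomials satisfy
$$P_k(1)=1,\qquad P_k''(1)=\frac{k(k-1)(k+s-1)(k+s)}{s(s+2)}.$$
Evaluating this identity and its second derivative at $1$ gives the first claim.

Next, $\ell(n,k+2)/\ell(n,k)=(n-k)/(n+k+s+1)<1$. Hence the degrees in $[k/2,k]$ have total probability at least $ck^s\ell(n,k)$, and Markov's inequality gives the second claim. The third is Stirling's formula. ∎

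**Lemma A.2.** For each pixel $i$ there is a constant $C_i$ such that, for all $N,M>0$,
$$\sum_{n_i\ge N}c_{\mathbf n}\le C_iN^{-\beta/2},\qquad\sum_{k_i\ge M}N_{\mathbf k}\lambda_{\mathbf k}\le C\,C_iM^{-\beta},$$
where $C$ depends only on $s$. For ResCGPK one may take $C_i=3L\,\partial_iF(\mathbf 1)$.

*Proof.* Take $\mathbf t=\mathbf 1-\epsilon\mathbf e_i$ with $0<\epsilon\le1$.

For ResCNTK, $F(\mathbf 1)-F(\mathbf t)=O(\sqrt\epsilon)$, because $\kappa_1$ is Lipschitz and $\kappa_0$ is $\frac12$-Hölder. The choice $\epsilon=1/N$ gives the first bound for $N\ge1$. For $N<1$ it follows from summability.

For ResCGPK, let $\delta^l=\mathbf 1-u^l$ and $J_l=1-p+pAA_l$. Then $\delta^l=J_l\delta^{l-1}-pAh(v^l)$. By (4) and induction, $0\le\delta^l\le\epsilon$ and $\delta^l\ge(1-\sqrt\epsilon)J_l\delta^{l-1}$. Since $\nabla F(\mathbf 1)$ is a row of $J_L\cdots J_1$,
$$\sum_{\mathbf n}c_{\mathbf n}\big((1-\epsilon)^{n_i}-1+\epsilon n_i\big)=\epsilon\,\partial_iF(\mathbf 1)-\delta^L_1\le L\epsilon^{3/2}\partial_iF(\mathbf 1).$$
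The bracket is non-negative, and it is at least $1$ when $n_i\ge2/\epsilon$. This covers $N\ge2$. For $N<2$, use $\sum_{n_i\ge1}c_{\mathbf n}\le\partial_iF(\mathbf 1)$.

As $\beta<4$, integrating the first bound gives
$$\sum_{\mathbf n}c_{\mathbf n}\min(1,n_i^2/N^2)\le4C_iN^{-\beta/2}.\tag{5}$$
The second bound follows from (5) with $N=M^2$ and the fourth moment in Lemma A.1. ∎

The only terms of $F$ that span $r$ pixels come from the last block. Together they form an average of $q$ shifts of
$$T=p\,\kappa_1(v)\quad\text{(ResCGPK)},\qquad T=p\big(2\kappa_1(v)+\kappa_0(v)\,e\big)\quad\text{(ResCNTK)}.$$
Here $e$ is the entry of $A\tau^{L-1}$ at the same position as $v$, and $e(\mathbf 1)=1+2p(L-1)$. Writing $T=\sum T_{\mathbf n}\mathbf t^{\mathbf n}$, we obtain
$$\nu_{\mathbf k}=\sum_{\mathbf n}T_{\mathbf n}\prod_{i=1}^r\ell(n_i,k_i)\qquad\text{whenever }k_1,k_r\ge1.\tag{6}$$
The coefficients of $T$ are at most $q$ times those of a shift of $F$, so they satisfy the same tail bounds.

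**Lemma A.3.** For each parity class $\mathcal P$ of $\mathbb N^r$, as $N\to\infty$, vaguely on $(0,\infty)^r$,
$$N^{\beta/2}\sum_{\mathbf n\in\mathcal P}T_{\mathbf n}\,\delta_{\mathbf n/N}\to\frac{2^{-r}w}{\pi\sqrt{2\pi}}\int_0^\infty z^{-1-\beta/2}\,\delta_{z\mu}\,dz.$$

*Proof.* We differentiate in the two outermost pixels. Let $U=t_1t_r\partial_1\partial_rT=\sum n_1n_rT_{\mathbf n}\mathbf t^{\mathbf n}$. No monomial of $v$ or $e$ contains both $t_1$ and $t_r$, so
$$
\begin{aligned}
\partial_1\partial_r\kappa_1(v)&=\kappa_0'(v)\,\partial_1v\,\partial_rv,\\
\partial_1\partial_r(\kappa_0(v)e)&=\kappa_0''(v)\,e\,\partial_1v\,\partial_rv+\kappa_0'(v)(\partial_1v\,\partial_re+\partial_rv\,\partial_1e),
\end{aligned}
$$
where $\kappa_0'(x)=\pi^{-1}(1-x^2)^{-1/2}$.

Fix $\boldsymbol\eta>0$ and signs $\boldsymbol\varepsilon\in\{\pm1\}^r$, and set $t_i=\varepsilon_i\exp(-\eta_i/N)$. The function $v$ is $C^1$ on the closed cube. The coefficients of $e$ are summable, so $\partial_ie(\mathbf t)=o(N)$ by dominated convergence.

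If $\boldsymbol\varepsilon=\mathbf 1$, then $N(1-v)\to\langle\mu,\boldsymbol\eta\rangle$ and $\nabla v\to\mu$. For both kernels this yields
$$N^{\beta/2-2}U(\mathbf t)\to\frac{w\mu_1\mu_r}{\pi\sqrt{2\pi}}\int_0^\infty z^{1-\beta/2}\exp(-z\langle\mu,\boldsymbol\eta\rangle)\,dz.$$

If $\boldsymbol\varepsilon\ne\mathbf 1$, the limit is $0$. Indeed, the coefficients of $v$ are non-negative and sum to $1$. Its constant term and all $r$ of its linear coefficients are positive, because $L\ge2$, $\kappa_1(0)>0$ and $\kappa_1'\ge\frac12$ on $[0,1]$. Hence $|v(\boldsymbol\varepsilon)|<1$, and the derivatives of $\kappa_0$ stay bounded.

Averaging over $\boldsymbol\varepsilon$ against the character of $\mathcal P$ selects that parity class and produces the factor $2^{-r}$. The continuity theorem for Laplace transforms now gives vague convergence of the measures weighted by $n_1n_r/N^2$. On the open orthant we may divide by this weight. ∎

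**Lemma A.4.** If $M\to\infty$ and $\mathbf k/M\to\boldsymbol\xi\in(0,\infty)^r$, then $M^{m+\beta}\nu_{\mathbf k}\to(c_0w/V)\,|\boldsymbol\xi|_\mu^{-m-\beta}$.

*Proof.* Put $N=M^2$ in (6). By Lemma A.1, $M^m\prod_i\ell(n_i,k_i)\le C\prod_i\min(1,n_i^2/N^2)$. By (5), the terms with some $n_i<\epsilon N$ contribute $O(\epsilon^{2-\beta/2})$ to $M^{m+\beta}\nu_{\mathbf k}$. By Lemma A.2, those with some $n_i>N/\epsilon$ contribute $O(\epsilon^{\beta/2})$.

On the remaining cube, use the asymptotics of $\ell$ and Lemma A.3 for the parity class of $\mathbf k$. As $\epsilon\to0$, the limit becomes
$$\frac{w}{\pi\sqrt{2\pi}}\,\frac{(2\pi)^{m/2}}V\int_0^\infty z^{-1-(m+\beta)/2}\exp\Big(-\frac{|\boldsymbol\xi|_\mu^2}{2z}\Big)dz,$$
which is the stated value. ∎

## B Extreme Eigenvalues of the Kernel Matrices

We use two published results.

**Universality** (Brailovskaya & van Handel, 2024, Section 2.2.1). Let $Z=Z_0+\sum_iZ_i$ be a sum of symmetric $N\times N$ matrices, where $Z_0$ is deterministic and the $Z_i$ are independent and centered with $\|Z_i\|\le R$. Put
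$$\sigma^2=\|\mathbb E(Z-Z_0)^2\|,\qquad\sigma_*^2=\sup_{\|u\|=\|u'\|=1}\mathbb E|\langle u,(Z-Z_0)u'\rangle|^2.$$
With probability at least $1-Ne^{-t}$, the spectra of $Z$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$, where $C$ is universal.

**Gordon's inequality** (in the form of Thrampoulidis et al., 2014, Theorem II.1(i)). Let $Z\in\mathbb R^{n\times N}$, $\xi\in\mathbb R^N$ and $\xi'\in\mathbb R^n$ have independent standard normal entries. For every compact $E\subset\mathbb R^N$ and every $c$,
$$\mathbb P\Big(\min_{\|x\|=1}\max_{u\in E}x^TZu<c\Big)\le2\,\mathbb P\Big(\min_{\|x\|=1}\max_{u\in E}\big(\langle\xi,u\rangle+\|u\|\langle\xi',x\rangle\big)\le c\Big).$$

### B.1 Proof of Theorem 5.1

We write both heads as Gram matrices, rescale, and leave the two main estimates to Lemmas B.2 and B.3.

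*Features.* Let $Y_i$ be the harmonic product belonging to $\nu_i$, and set
$$\psi_j(\mathbf x)=\big(\sqrt{\nu_i}\,Y_i(\mathbf x_j,\dots,\mathbf x_{j+r-1})\big)_{i\ge1}.$$
Distinct pairs $(i,j)$ give distinct non-constant harmonic products, so the $\psi_j$ are centered and mutually uncorrelated. By the addition theorem, $\|\psi_j\|^2=S$ identically.

For the trace head put $D=d$ and $\phi=d^{-1/2}(\psi_1,\dots,\psi_d)$. For the GAP head put $D=1$ and $\phi=d^{-1/2}\sum_j\psi_j$. If $\Phi$ has rows $\phi_1,\dots,\phi_n$, one for each sample, then in both cases
$$K=b\,\mathbf 1\mathbf 1^T+\frac Dd\,G,\qquad G=\Phi\Phi^T.\tag{7}$$
The covariance $\Sigma$ of $\phi$ has eigenvalues $\nu_i/D$, each repeated $D$ times. We will use the following property.

**(P)** $\phi$ is a sum of $d$ centered, uncorrelated vectors. The $j$-th depends only on the window $j,\dots,j+r-1$ and has squared norm $\operatorname{tr}\Sigma/d$.

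This property persists when every $\nu_i$ is replaced by a fixed function of $\nu_i$, since the addition theorem applies to each frequency separately.

*The largest eigenvalue.* Lemma B.1 gives $\mathbb E\|\phi\|^4=O(1)$. Hence
$$\mathbb E\|G\|_F^2\le n\,\mathbb E\|\phi\|^4+n^2\operatorname{tr}\Sigma^2=O(n+n^2/D).$$
The second term of (7) thus has norm $o(n)$ in probability, and $\lambda_{\max}\sim nb$.

*The smallest eigenvalue.* Let $y=n/D$. Passing to subsequences, we may assume that $y$ has a limit in $[0,\infty]$. Suppose first that the limit is not $0$. Define
$$f_n(z)=y^a\nu_{\lceil yz\rceil}\qquad(z>0).$$
By Theorem 4.1, $f_n(z)\le Cz^{-a}$, and $f_n$ converges almost everywhere to a positive function $f$. From now on we multiply $G$ and $\Sigma$ by $y^{a-1}$, so that $\Sigma$ has eigenvalues $f_n(k/n)/n$, $k\ge1$. Put
$$\chi_f(\theta)=\theta\Big(\int_0^\infty\frac f{f+\theta}\,dz-1\Big),\qquad\Lambda_*=\max_{\theta>0}\chi_f(\theta).$$
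The function $\chi_f$ is concave and real-analytic. It is positive for small $\theta$, tends to $0$ at $0$, and tends to $-\infty$ at $\infty$. The concave functions $\chi_{f_n}$ converge to it pointwise, so
$$y^{a-1}\Lambda(y)=\max\chi_{f_n}\to\Lambda_*.\tag{8}$$
The claim on $\lambda_{\min}$ now follows from (7), (8) and Lemmas B.2 and B.3, because $b\mathbf 1\mathbf 1^T$ is positive semi-definite of rank one.

If $y\to0$, the head is the trace head. Restricting (7) to $\mathbf 1^\perp$ gives $\lambda_{\min}\le nS/(n-1)$. Adding samples can only decrease $\lambda_{\min}$, so the previous case with $\lceil\epsilon d\rceil$ samples gives $\lambda_{\min}\ge\Lambda(2\epsilon)-o(1)$ in probability. Now let $\epsilon\to0$.

*Formula (3).* If $y\to\infty$, then $f(z)=cz^{-a}$ with $c=c_*wg^{\beta/2}$, and
$$\chi_f(\theta)=\frac{\pi/a}{\sin(\pi/a)}\,c^{1/a}\theta^{1-1/a}-\theta.$$
Maximizing over $\theta$ and using (8) gives (3). ∎

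### B.2 Auxiliary Lemmas

**Lemma B.1.** Under (P), every bounded operator $B$ satisfies
$$\operatorname{Var}(\phi^TB\phi)\le C_r\|B\|^2\Big(\frac{(\operatorname{tr}\Sigma)^2}d+\|\Sigma\|\operatorname{tr}\Sigma\Big).$$

*Proof.* We may take $B$ symmetric. Resampling pixel $i$ changes $\phi$ by a vector $\Delta$. Write $\phi=\phi_{\rm near}+\phi_{\rm far}$, where $\phi_{\rm near}$ collects the windows that meet a window containing $i$. Then $\|\Delta\|^2$ and $\|\phi_{\rm near}\|^2$ are at most $C_r\operatorname{tr}\Sigma/d$. The quadratic form therefore changes by $2\Delta^TB\phi_{\rm far}+O(\|B\|\operatorname{tr}\Sigma/d)$.

The vector $\phi_{\rm far}$ is independent of $\Delta$, and its covariance is at most $\Sigma$. Hence $\mathbb E(\Delta^TB\phi_{\rm far})^2\le\|B\|^2\|\Sigma\|\,\mathbb E\|\Delta\|^2$. Summing over $i$ in the Efron–Stein inequality completes the proof. ∎

**Lemma B.2.** For every $\epsilon>0$, $\lambda_{\min}(G)\ge\Lambda_*-\epsilon$ with probability tending to $1$.

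*Proof.* *Step 1: truncation.* For a constant $H$, let $f^H=(\min(f,H)-1/H)_+$. By monotone convergence we can fix $H$ with $\max\chi_{f^H}>\max(0,\Lambda_*-\epsilon)$. Replacing $f_n$ by $f_n^H$ decreases $G$ in the positive semi-definite order. After this replacement $\Phi$ has $O(n)$ non-zero columns, $\|\Sigma\|\le H/n$ and $\operatorname{tr}\Sigma=O(1)$.

*Step 2: independent blocks.* Choose $J\to\infty$ with $J^2\log^4n/d\to0$. Cut the cycle of pixels into arcs with lengths in $[J,2J]$. A fraction $\delta\le r/J$ of the windows cross a cut. Write $\Phi=X+X'$, where $X'$ collects these windows.

The matrix $X$ is a sum of independent centered matrices, one for each sample and arc. Once $J\ge2r$, so is $X'$, with one for each sample and cut. By (P), every summand has norm $O(J/\sqrt d)$.

Apply the universality theorem with $t=2\log n$ to
$$\begin{pmatrix}I&X\\X^T&-I\end{pmatrix}.$$
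Its parameters are $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $R=O(J/\sqrt d)$, so the error tends to $0$. Its positive eigenvalues are $\sqrt{1+\lambda}$, with $\lambda$ ranging over the eigenvalues of $XX^T$. Its other eigenvalues are at most $-1$. The extreme eigenvalues of $XX^T$ therefore agree with those of its Gaussian counterpart up to $o(1)$ in probability. The same argument applies to $X'$.

For the trace head, $X$ and $X'$ occupy different columns, so $G\succeq XX^T$. For the GAP head, the rows of $X'$ have covariance $\delta\Sigma$. Its Gaussian counterpart then has norm $O(\sqrt\delta)$, so $\|X'\|\to0$ in probability. In both cases it suffices to bound $\lambda_{\min}(\Gamma\Gamma^T)$ from below, where $\Gamma$ is the Gaussian counterpart of $X$.

*Step 3: the Gaussian matrix.* Let $x_k/n$ be the positive eigenvalues of the row covariance of $\Gamma$. They arise from those of $\Sigma$ by multiplying either the multiplicities (trace) or the values (GAP) by $1-\delta$. Hence $\frac1n\sum_k\Psi(x_k)\to\int\Psi(f^H)\,dz$ for every continuous $\Psi$ with $\Psi(0)=0$.

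Let $E=\{u:\sum_knu_k^2/x_k\le1\}$. Then $\sqrt{\lambda_{\min}(\Gamma\Gamma^T)}$ has the law of the min-max on the left of Gordon's inequality. The min-max on the right is at least
$$\max_{u\in E}\big(\langle\xi,u\rangle-\|\xi'\|\|u\|\big).\tag{9}$$
Let $\theta$ maximize $\chi_{f^H}$, and put $m_j=\int(f^H/(f^H+\theta))^j\,dz$. Since $\chi_{f^H}'(\theta)=m_2-1$, we have $m_2=1$.

Take $u_k=x_k\xi_k/(x_k+\theta)$. By Chebyshev's inequality, in probability,
$$\frac{\langle\xi,u\rangle}n\to m_1,\qquad\frac{\|u\|^2}n\to1,\qquad\frac{\|\xi'\|^2}n\to1,\qquad\frac1n\sum_k\frac{u_k^2}{x_k}\to\frac{m_1-1}\theta.$$
Scaling $u$ to the boundary of $E$ shows that (9) is at least $\sqrt{\theta(m_1-1)}-o(1)$. Since $\theta(m_1-1)=\max\chi_{f^H}>\Lambda_*-\epsilon$, the lemma follows. ∎

**Lemma B.3.** For every $\epsilon>0$ there is $c>0$ such that, with probability tending to $1$, at least $cn$ eigenvalues of $G$ are below $\Lambda_*+\epsilon$.

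*Proof.* Let $H=\min(n,d)^{1/7}$, and delete the features on which $f_n>H$. This changes $G$ by a matrix of rank $O(nH^{-1/a})=o(n)$, which does not affect the claim. Now $\|\Sigma\|\le H/n$ and $\operatorname{tr}\Sigma=O(H)$.

Fix $\eta>0$. Let $Q=(\Phi^T\Phi+\eta)^{-1}$, and let $Q_i$ be the same operator without sample $i$. Put
$$q_i=\phi_i^TQ_i\phi_i,\qquad\bar q=\mathbb Eq_1=\mathbb E\operatorname{tr}\Sigma Q_1,\qquad\zeta=\frac1{1+\bar q}.$$
Removing one sample changes a resolvent by a rank-one operator of norm at most $1/\eta$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{tr}\Sigma Q_1)=O(H^2/n)$. Together with Lemma B.1, applied conditionally on $Q_1$, this yields $\|q_1-\bar q\|_{L^2}=O(H^{-5/2})$. By the Schur complement formula,
$$\frac\eta n\operatorname{tr}(G+\eta)^{-1}=\frac1n\sum_i\frac1{1+q_i}=\zeta+o(1)\quad\text{in probability}.\tag{10}$$

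To identify $\zeta$, let $\bar Q=(n\zeta\Sigma+\eta)^{-1}$ and $B=n\bar Q\Sigma$, so that $\|B\|\le H/\eta$. The resolvent identity and the relation $Q\phi_i=Q_i\phi_i/(1+q_i)$ give
$$\mathbb E\operatorname{tr}\Sigma(Q-\bar Q)=\zeta\,\mathbb E\operatorname{tr}(BQ\Sigma)-\mathbb E\frac{\phi_1^TBQ_1\phi_1}{1+q_1}.$$
The last numerator has $L^2$ norm $O(H^2)$, so replacing $1/(1+q_1)$ by $\zeta$ costs $O(H^{-1/2})$. What remains is $\zeta\,\mathbb E\operatorname{tr}(B(Q-Q_1)\Sigma)=O(H^2/n)$. Hence $\bar q=\operatorname{tr}\Sigma\bar Q+o(1)$.

Multiplying by $\zeta$ and setting $\theta=\eta/\zeta\ge\eta$, we obtain
$$1-\frac\eta\theta=\int_0^\infty\frac f{f+\theta}\,dz+o(1).$$
Here we replaced $f_n$ by $f$, using dominated convergence uniformly in $\theta\ge\eta$. The left side increases from $0$ to $1$ and the integral decreases to $0$. Thus $\theta$ converges to the unique solution $\theta(\eta)$ of $\chi_f(\theta)=-\eta$.

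By (10), the empirical spectral distribution of $G$ converges vaguely in probability to a non-zero measure $\varrho$ on $[0,\infty)$. Its Stieltjes transform $\mathsf s(x)=\int(\lambda-x)^{-1}d\varrho(\lambda)$ satisfies $\mathsf s(-\eta)=1/\theta(\eta)$, so
$$\chi_f(1/\mathsf s(x))=x\qquad(x<0).$$
The function $\mathsf s$ is positive and real-analytic to the left of the support of $\varrho$. The identity therefore extends to all $x<\min\operatorname{supp}\varrho$. Since $\chi_f\le\Lambda_*$, we conclude that $\min\operatorname{supp}\varrho\le\Lambda_*$. Hence $\varrho$ gives positive mass to $[0,\Lambda_*+\epsilon)$. ∎

## C Comparison of Residual and Plain Kernels

Here we index pixels by their offset from the center. By (2), $\mu$ is a mixture of rows of powers of $A$, each of which is symmetric and unimodal. It is also the law of a sum $W$ of $L-2$ independent steps with law $1-p+pA^2$ and one bounded term. Unimodality gives
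$$\mathbb P(W\ge i)/r\le\mu_i\le\mathbb P(W\ge i)\qquad(i\ge0).\tag{11}$$

### C.1 Proof of Theorem 6.1

The limits in parts 1 and 2 follow from Theorem 5.1, since $C_*$ and $m$ do not depend on $p$, and $S=1-b$ for the Gaussian process kernel. The inequalities in parts 1 and 3 follow from Lemmas C.1 and C.2, as $\alpha\le1$ means $p\le\frac12<\frac2\pi$.

For part 4, both kernels satisfy
$$p/\pi\le F(\mathbf 0)\le b\le F(\mathbf 1)\le1+2L,\qquad p\le w\le2L.$$
Only $g_1/g_p$ therefore contributes to the exponential rate, and Lemma C.2 gives its value. ∎

**Lemma C.1.** For the Gaussian process kernel, $b_p<b_1$. If $p\le2/\pi$, then also $b_p\ge p\,b_1$.

*Proof.* Let $b_p^l$ be the common mean of the entries of $u^l$. Then $b_p^0=0$ and $b_p^l=b_p^{l-1}+p\,\mathbb Eh(v^l_1)$. In particular, $b_1^l$ is strictly increasing in $l$, and $b_p^1=p\,b_1^1$.

Let $\tilde u^j$ denote the plain iterates. We claim that $u^l$ is bounded above, entrywise, by a convex combination of shifts of $\tilde u^0,\dots,\tilde u^l$ in which $\tilde u^j$ has total weight $\binom ljp^j(1-p)^{l-j}$. For $l=1$ this is an equality. For the induction step, the map $u\mapsto A\kappa_1(Au)$ is increasing and convex, and it commutes with shifts. It sends $\tilde u^j$ to $\tilde u^{j+1}$ for $j\ge1$. By Jensen's inequality it sends $\tilde u^0$ to a vector bounded by $A\tilde u^1$. This proves the claim, and taking expectations gives $b_p<b_1$.

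By convexity, $h(x)\ge\frac1\pi-\frac x2$ on $[-1,1]$ and $h(x)\le\frac{1-x}\pi$ on $[0,1]$. In the plain network, $v^l\ge0$ for $l\ge2$. Thus, for $l\ge2$,
$$\frac{b_p^l}p\ge\Big(1-\frac p2\Big)\frac{b_p^{l-1}}p+\frac1\pi,\qquad b_1^l\le\Big(1-\frac1\pi\Big)b_1^{l-1}+\frac1\pi.$$
If $p\le2/\pi$, induction gives $b_p^l/p\ge b_1^l$. ∎

**Lemma C.2.** We have $g_p<g_1$ for every $L\ge2$, and $L^{-1}\log(g_1/g_p)\to\gamma>0$.

*Proof.* Since $A$ is doubly stochastic, a row of $A^j$ majorizes a row of $A^{2L-2}$ whenever $j\le2L-2$. All these rows are sorted by distance from the center, so their mixture $\mu^{(p)}$ majorizes $\mu^{(1)}$. The smallest entries of the two vectors differ by the factor $p^{L-1}\ne1$. Strict concavity of the logarithm gives $g_p<g_1$.

The logarithm in the definition of $I_p$ is the cumulant generating function of one step of $W$. By (11) and Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3), for $0<x<1$,
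$$-L^{-1}\log\mu_{\lfloor x(r-1)/2\rfloor}\to I_p(x).$$
These quantities are uniformly bounded, because $\min_i\mu_i=(p/q^2)^{L-1}$. Hence $-L^{-1}\log g_p\to\int_0^1I_p\,dx$.

Finally, for $0<x<1$ the supremum defining $I_1(x)$ is attained at some $\lambda>0$. There the ratio $\sinh^2(q\lambda/2)/(q^2\sinh^2(\lambda/2))$ exceeds $1$, so $I_p(x)>I_1(x)$. ∎

### C.2 Proof of Theorem 6.2

We bound $\Lambda_p$ from above and $\Lambda_1$ from below, with constants independent of $L$. The definition of $\Lambda$ gives two facts.

- **(i)** If at most $y$ of the $\nu_i$ are removed, the rest sum to at least $\Lambda(y)$. This holds because $\theta\nu/(\nu+\theta)\le\min(\theta,\nu)$.
- **(ii)** Suppose $0\le\nu_i'\le\nu_i$, $\sum_i\nu_i'=S'>0$ and $\max_i\nu_i'\le S'/(4y)$. Then $\Lambda(y)\ge S'/4$, as the choice $\theta=S'/(4y)$ shows.

A step of $W$ has variance $p\sigma^2$, where $\sigma^2=(q^2-1)/6$. By (11) and moderate deviations (Dembo & Zeitouni, 1998, Theorem 3.7.1), at $i=\lfloor x\sqrt{L\log L}\rfloor$,
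$$L^{-1-x^2/(2p\sigma^2)+o(1)}\le\mu_i\le L^{-x^2/(2p\sigma^2)+o(1)}.\tag{12}$$
The same holds for $\bar\mu=\nabla F(\mathbf 1)$, which is a row of $(1-p+pA^2)^{L-1}(1-p+pA)$. Both vectors are monotone in $|i|$, so sums over pixels can be bounded by the corresponding integrals over $x$.

Let $E_L=\sqrt L\log^{3/2}L$. For $\zeta>0$ define
$$
\begin{aligned}
B_p&=s\int\Big(\zeta+3-\frac{x^2}{6p\sigma^2}\Big)_+dx=\tfrac43s\sigma\sqrt{6p}\,(\zeta+3)^{3/2},\\
B_1&=s\int\Big(\zeta-\frac{x^2}{4\sigma^2}\Big)_+dx=\tfrac83s\sigma\,\zeta^{3/2}.
\end{aligned}
$$
Since $6p\le3<4$, we can fix $\zeta$ and $B$ with $B_p<B<B_1$. Put $y=\exp(BE_L)$.

*The residual kernel.* For each of the $O(L)$ pixels in the receptive field, let $M_i=L^{\zeta+3}\bar\mu_i^{1/3}$. By (12), the number of harmonic products with $k_i<M_i$ for all $i$ is at most
$$\prod_{M_i>1}(CM_i)^s\le\exp\big((B_p+o(1))E_L\big)\le y.$$
By Lemma A.2, the other frequencies have total mass at most $\sum_iCL\bar\mu_iM_i^{-3}$. Fact (i) gives
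$$\Lambda_p(y)\le CL^{-7-3\zeta}.$$

*The plain kernel.* Let $z_0=-1$ and $z_l=\kappa_1(z_{l-1})$, so that $v^l\ge z_{l-1}$. We have $z_1=0$, and (4) gives $1-z_l\ge l^{-2}$ by induction. By convexity,
$$1-\kappa_1(x)\ge\frac{1-z_l}{1-z_{l-1}}(1-x)\qquad(z_{l-1}\le x\le1).$$
Applying this at each layer and telescoping yields
$$0\le v(\mathbf t)\le1-\frac{\langle\mu,\mathbf 1-\mathbf t\rangle}{2L^2}.$$
The $t_i$ are independent, and $\mathbb E\exp(-z(1-t_i))\le\min(1,Cz^{-s/2})$ for $z>0$. With $N=\lceil L^{3+2\zeta}\rceil$, (12) gives
$$\mathbb Ev^N\le\prod_i\min\big(1,\,C(L^{1+2\zeta}\mu_i)^{-s/2}\big)\le\exp\big(-(B_1-o(1))E_L\big).$$

The plain kernel is an average of shifts of $\kappa_1(v)$. Keep only the powers $v^j$ with $j\ge N$ in the Taylor series of $\kappa_1$, which decreases every eigenvalue. The even coefficients of $\kappa_1$ are of order $j^{-5/2}$, so the retained coefficients have sum $S_0\ge cN^{-3/2}$.

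The retained kernel lies pointwise between $0$ and $S_0v^N$. Since $|P_k|\le1$, each of its eigenvalues is at most $S_0\mathbb Ev^N$. Its patch spectrum $\nu'$ therefore satisfies
$$\max_i\nu_i'\le rS_0\,\mathbb Ev^N,\qquad\sum_i\nu_i'\ge S_0(1-\mathbb Ev^N).$$
As $B<B_1$, fact (ii) applies for large $L$ and gives
$$\Lambda_1(y)\ge cL^{-9/2-3\zeta}.$$

Combining the two bounds with $b_p/b_1\ge p$ from Lemma C.1, we obtain $\mathcal R_L(y)\ge cL^{5/2}\to\infty$. ∎
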